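\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bw}{\bs w}\newcommand{\bg}{\bs g}\newcommand{\bh}{\bs h}
\newcommand{\bu}{\bs u}\newcommand{\by}{\bs y}\newcommand{\bb}{\bs b}
\newcommand{\bv}{\bs v}\newcommand{\be}{\bs e}\newcommand{\bX}{\bs X}
\newcommand{\bW}{\bs W}\newcommand{\bG}{\bs G}\newcommand{\bt}{\bs\theta}
\newcommand{\F}{\mathcal F}\newcommand{\cH}{\mathcal H}\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Identification and Estimation of Average Effects in Short $T$ Heterogeneous Panels with Delayed Feedback}
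\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In short panels with correlated random coefficients, average effects are identified when the regressors are strictly exogenous, and in general not when they are only predetermined. This paper settles the intermediate cases, in which a shock can affect the regressors after $L$ periods. With $k$ heterogeneous coefficients, the average effect is identified if and only if $L\geq k$. We obtain its exact minimax rate for every $T$, $L$ and $k$, and every tail index $\alpha_p\in(0,1)$ of the inverse determinant of $k$ consecutive observations. The rate is determined by the difference equation $\kappa_j=\kappa_{j-1}-\alpha_p\kappa_{j-\ell}$, where $\ell=L-k+1$. Some finite $T$ permits $\sqrt n$-consistent estimation if and only if $\alpha_p>(\ell-1)^{\ell-1}/\ell^{\ell}$. For regressors with a bounded density and $L=k$, the rates are $n^{-1/3},n^{-3/7},n^{-7/15},\ldots$ at $T=k,k+1,k+2,\ldots$, and never reach $n^{-1/2}$. One more period of delay gives $n^{-1/2}$ from $T=k+2$ onwards. A sequentially trimmed mean group estimator attains all these rates and permits standard inference. The lower bounds hold even if the errors are independent draws from a known distribution.
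\end{abstract}

\section{Introduction}

Short panels are often used to estimate the average of a slope coefficient that differs across units and is correlated with the regressors. Averaging unit-specific estimates, as in Chamberlain (1992) and Pesaran and Smith (1995), allows for any such correlation. These estimates have heavy tails when the number of periods, $T$, is close to the number of coefficients, $k$. Graham and Powell (2012) deal with this by trimming. Pesaran and Yang (2023) measure the difficulty by the tail index, $\alpha_p$, of the inverse determinant of a unit's regressors, and relate the convergence rate of their trimmed mean group (TMG) estimator to it. Sasaki and Ura (2021) and Chen, Jin and Ren (2026) reduce the trimming bias under smoothness conditions. These fixed $T$ results all require strict exogeneity, so that no shock to the outcome ever affects a later regressor.

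When the regressors are only predetermined, the main results are negative. Chamberlain (2022) shows that the average effect need not be identified with a binary regressor. Lee (2026) proves this in a continuous model and derives bounds. Arellano and Bonhomme (2012), and the work surveyed by Bonhomme (2026, Section 7), identify particular weighted averages instead. Tang and Yu (2026) restore identification using exogenous covariates that are conditionally independent of the coefficients.

Many applications lie between these extremes. Capital takes time to build, contracts are signed in advance, and policy responds to data published with a lag. Intermediate exclusion restrictions of this kind are studied by Ackerberg (2023) and Mikusheva, S{\o}lvsten and Jing (2026) for models with common slopes. We ask what they deliver under correlated heterogeneity. How long must the delay be for the average effect to be identified, how precisely can it then be estimated, and can extra periods make up for a short delay?

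Theorem \ref{main} answers these questions. If feedback takes $L$ periods, the order condition for identification is $L\geq k$. When it holds, put $m=T-k+1$ and $\ell=L-k+1$, and define
\begin{equation}\label{rec}
\kappa_j=\kappa_{j-1}-\alpha_p\kappa_{j-\ell}\quad(j\geq1),\qquad \kappa_j=1\quad(j\leq0).
\end{equation}
If $\kappa_1,\ldots,\kappa_m$ are positive, the minimax root mean squared error is of exact order $n^{-(1-\kappa_m)/(2-\kappa_m)}$. If one of them is negative, it is of order $n^{-1/2}$. In the remaining case it is of order $(\log n/n)^{1/2}$.

Thus $1-\kappa_m$ acts as the tail index of the whole panel. Under strict exogeneity it equals $m\alpha_p$, so enough periods always give the regular rate. When $L=k$ it equals $1-(1-\alpha_p)^m$, so every additional period improves the rate but none makes it regular. Between these cases there is a sharp threshold in $\alpha_p$, at or below which no finite $T$ suffices. To our knowledge the order condition in $L$, the rates for $k\leq L<T$ and this threshold are new.

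Our estimator scans rolling windows of $k$ periods and stops at the first one that compares well with the windows it is allowed to foresee. Several of its ingredients have precedents. Stopping on observed information goes back at least to Lai and Siegmund (1983), and non-anticipating weights are used for debiasing by Deshpande et al. (2018). For $L=k$, our thresholds resemble the grids of Perchet et al. (2016) for batched bandits. The positivity threshold of (\ref{rec}) is classical (Levin and May, 1976). The solution of (\ref{rec}) is an independence polynomial of the kind that governs the Lov\'asz local lemma (Shearer, 1985; Scott and Sokal, 2005). The lower bounds use Le Cam's two-point method (Tsybakov, 2009, Chapter 2).

Section \ref{model} describes the model and Section \ref{est} the estimator. Section \ref{asy} contains the main results. Section \ref{te} adds time effects, and Section \ref{con} concludes. The mathematical appendix contains all proofs.

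\textbf{Notations:} $C$ and $c$ are positive constants that may change from line to line. They may depend on the fixed features of the model, including $T$, but not on $n$ or on the trimming threshold. We write $f_n\asymp g_n$ if $cg_n\leq f_n\leq Cg_n$ for large $n$, and $\|\cdot\|$ for the Euclidean or spectral norm. The unit index $i$ is dropped when no confusion can arise.

\section{Heterogeneous panel data models with delayed feedback}\label{model}

The outcomes are generated by
\begin{equation}\label{mod}
y_{it}=\bw_{it}'\bt_i+u_{it},\qquad \bw_{it}=(\bg_{it}',x_{it})',\qquad i=1,\ldots,n,\quad t=1,\ldots,T,
\end{equation}
where $T\geq k\geq2$ are fixed. The $(k-1)\times1$ vector $\bg_{it}$ consists of a one followed by any controls, and $x_{it}$ is the regressor of interest. Its coefficient is $\beta_i=\be'\bt_i$, with $\be=(0,\ldots,0,1)'$, and we wish to estimate $\beta_0=E(\beta_i)$. Let $\bX_i$ be the matrix with rows $\bw_{it}'$, and let $\by_i$ and $\bu_i$ stack the outcomes and errors. The triples $(\bt_i,\bX_i,\bu_i)$ are independently and identically distributed, and $Q$ is the distribution of $\bX_i$.

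\begin{assumption}[delayed feedback]\label{A1}
For a given $L\in\{1,\ldots,T\}$ and all $t$, $E(u_t\mid\F_t)=0$, where $\F_t=\sigma(\bw_s:s\leq\min\{t+L-1,T\})$.
\end{assumption}

\begin{assumption}[moments]\label{A2}
$\|\bw_t\|\leq C$ for all $t$, and $E(\|\bt\|^4+\|\bu\|^4\mid\bX)\leq M$ for a constant $M>0$.
\end{assumption}

The regressors are predetermined if $L=1$ and strictly exogenous if $L=T$. The errors may be heteroskedastic and serially correlated. Apart from the moment bound, the dependence of $\bt$ on $\bX$ is unrestricted.

\begin{example}
Let $k=2$ and $x_{it}=\varphi_i(x_{i,t-1},y_{i,t-L},\varepsilon_{it})$, where the decision rule $\varphi_i$ is unknown and may depend on $\bt_i$. Assumption \ref{A1} holds if the errors have mean zero and are independent of each other, of $(\varphi_i,\bt_i)$, of the shocks $\varepsilon_{it}$ and of the initial conditions.
\end{example}

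For $j=1,\ldots,m$, \emph{window} $j$ consists of periods $j,\ldots,j+k-1$. Let $\bW_j$ be its $k\times k$ regressor matrix and $d_j=\det(\bW_j'\bW_j)$. When $k=2$, $d_j=(x_{j+1}-x_j)^2$. For $j=1,\ldots,m+1$, let $\bG_j$ be the square matrix with rows $\bg_j',\ldots,\bg_{j+k-2}'$. Finally, put
\[
\cH_j=\sigma(\bg_1,\ldots,\bg_T,\,x_1,\ldots,x_{j+k-1}),\qquad j=0,\ldots,m.
\]

\begin{assumption}[distribution of the regressors]\label{A3}
One of the following holds.

(C) The non-constant regressors of all periods have a joint density that is bounded above, and bounded away from zero near the origin. In this case set $\alpha_p=1/2$.

(S) $\|\bG_j^{-1}\|\leq C$ for all $j$, and for some $\alpha_p\in(0,1)$, almost surely,
\begin{equation}\label{tail}
cz^{\alpha_p}\leq\Pr(d_j\leq z\mid\cH_{j-1})\leq Cz^{\alpha_p},\qquad 0<z\leq1,\quad j=1,\ldots,m.
\end{equation}
\end{assumption}

\begin{remark}
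Condition (C) allows any number of continuous regressors, each of which can play the role of $x_{it}$. Condition (S) allows slow movers to be more or less frequent than under (C). It is a conditional version, for a single window, of the tail assumption of Pesaran and Yang (2023). Its restriction on $\bG_j$ is vacuous when $k=2$, and it also holds when $\bg_t$ is a polynomial trend. Under either condition, $d_j>0$ almost surely.
\end{remark}

Fix $Q$, and let $\cP_L$ be the set of distributions of $(\bt,\bX,\bu)$ with $\bX\sim Q$ that satisfy Assumptions \ref{A1} and \ref{A2}. Our lower bounds hold in a much smaller set. Fix a cube $\Theta$ centred at zero and a centred logistic density $f$, scaled so that $E(\|\bt\|^4+\|\bu\|^4)\leq M/2$ when $\bt$ is uniform on $\Theta$ and the errors are independent draws from $f$. Let $\F_t^+$ be generated by $\F_t$ and $\bg_1,\ldots,\bg_T$. Then $\cP_L^*$ consists of the members of $\cP_L$ in which $\bt\in\Theta$, and each $u_t$ has density $f$ and is independent of $(\bt,\F_t^+,u_1,\ldots,u_{t-1})$. In $\cP_L^*$ the error distribution is known, exogeneity holds conditionally on the coefficients, and the controls are strictly exogenous.

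The minimax risk over a set $\cP$ is
\[
R_n(\cP)=\inf_{\hat\beta}\sup_{P\in\cP}\big[E_P(\hat\beta-\beta_0)^2\big]^{1/2},
\]
where the infimum is over all estimators, including those that use knowledge of $Q$.

\section{A sequentially trimmed mean group estimator}\label{est}

Suppose that $L\geq k$. We distinguish three cases, which Lemma \ref{seq} shows to be exhaustive:
\begin{align*}
\text{irregular:}&\quad \kappa_1,\ldots,\kappa_m>0;\\
\text{boundary:}&\quad \kappa_1,\ldots,\kappa_{m-1}>0\text{ and }\kappa_m=0;\\
\text{regular:}&\quad \kappa_j<0\text{ for some }j\leq m.
\end{align*}

Window $j$ yields the estimate $\hat\beta_{ij}=\be'\bW_{ij}^{-1}(y_{ij},\ldots,y_{i,j+k-1})'$. Every error in it has mean zero given $\F_j$. We may therefore decide whether to use this window after inspecting the determinants of the windows up to
\[
r(j)=\min\{j+\ell-1,m\}.
\]
Looking further ahead could introduce bias. Define
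\[
\gamma_j=\kappa_{m-r(j)},\qquad \zeta_{ij}=d_{ij}^{1/\gamma_j},
\]
and, for a threshold $a\in[0,1]$, the stopping rule
\begin{equation}\label{rule}
\tau_i=\min\big\{j\leq m:\ \zeta_{ij}\geq\max(a,\zeta_{i,j+1},\ldots,\zeta_{i,r(j)})\big\}.
\end{equation}
If no window qualifies, $\tau_i=\infty$ and unit $i$ is trimmed. The exponents $\gamma_j$ are non-decreasing in $j$, so the rule is most demanding early on, when many windows remain. The sequentially trimmed mean group (STMG) estimator is
\begin{equation}\label{stmg}
\hat\beta_{STMG}=\frac1n\sum_{i=1}^n\tilde\beta_i,\qquad
\tilde\beta_i=\sum_{j=1}^m\one\{\tau_i=j\}\hat\beta_{ij}.
\end{equation}
In the irregular and boundary cases we take $a>0$. In the regular case we replace $m$ throughout the construction by the first index $m^*$ with $\kappa_{m^*}<0$, and take $a=0$. No unit is then trimmed.

\subsection{Several continuous regressors}\label{sev}

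Under (C) with $k\geq3$, the rows shared by adjacent windows can themselves be nearly collinear. In this situation the STMG estimator is defined as follows.

\begin{enumerate}
\item[(i)] If $L=k$, let $\nu_{ij}$ be the determinant of the Gram matrix of $\bw_{ij},\ldots,\bw_{i,j+k-2}$, and replace (\ref{rule}) by
\begin{equation}\label{rule2}
\tau_i=\min\big\{j\leq m:\ d_{ij}\geq a^{\gamma_j}\nu_{i,j+1}^{1-\gamma_j}\big\},\qquad\gamma_j=2^{j-m}.
\end{equation}
\item[(ii)] If $L=T=k+1$, let $z_i$ be the residual sum of squares from the regression of $x_{it}$ on $\bg_{it}$. Let $\tilde\beta_i$ be the least squares estimate of $\beta_i$ if $z_i\geq a$. Otherwise the unit is trimmed and $\tilde\beta_i=0$.
\item[(iii)] If $L\geq k+1$ and $T\geq k+2$, use window 1 when $d_{i1}^{5/3}\geq d_{i2}$. Otherwise use window 2 when $d_{i2}\geq d_{i3}$, and window 3 if not.
\end{enumerate}
These are the irregular, boundary and regular cases for $\alpha_p=1/2$.

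\section{Identification and asymptotic properties}\label{asy}

\begin{theorem}[order condition and minimax rates]\label{main}
Let $Q$ have bounded support and satisfy Assumption \ref{A3}.

(a) If $L<k$, then for every $T$ there are two members of $\cP_L^*$ with the same distribution of $(\by,\bX)$ and different values of $\beta_0$.

(b) If $L\geq k$, then $\beta_0$ is identified in $\cP_L$, and
\[
R_n(\cP_L)\asymp R_n(\cP_L^*)\asymp\rho_n:=
\begin{cases}
n^{-(1-\kappa_m)/(2-\kappa_m)}&\text{in the irregular case,}\\
(\log n/n)^{1/2}&\text{in the boundary case,}\\
n^{-1/2}&\text{in the regular case.}
\end{cases}
\]
The STMG estimator attains this rate, with $a=n^{-1/(2-\kappa_m)}$ in the first two cases. In the regular case it is unbiased.
\end{theorem}

The proof is in sub-section \ref{pf1}. The next three corollaries are proved in sub-section \ref{pfc}.

\begin{corollary}[continuous regressors]\label{cor1}
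Under (C), the minimax rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline\hline
Delay&Periods&Minimax rate\\ \hline
$L<k$&any $T$&not identified\\
$L=k$&$T=k+m-1$, $m\geq1$&$n^{-(2^m-1)/(2^{m+1}-1)}$\\
$L=k+1$&$T=k+1$&$(\log n/n)^{1/2}$\\
$L\geq k+1$&$T\geq k+2$&$n^{-1/2}$\\ \hline\hline
\end{tabular}
\end{center}
\end{corollary}

With an intercept and one slope, therefore, four periods give an unbiased and $\sqrt n$-consistent estimator if feedback takes three periods. If it takes two, no estimator has minimax rate $n^{-1/2}$ for any fixed $T$.

\begin{corollary}[when extra periods suffice]\label{cor2}
Fix $L\geq k$ and $\alpha_p\in(0,1)$. The regular case occurs for some finite $T$, and then for all larger $T$, if and only if
\[
\alpha_p>\frac{(\ell-1)^{\ell-1}}{\ell^{\ell}},
\]
where the right-hand side equals one for $\ell=1$.
\end{corollary}

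The thresholds for $L=k+1,k+2,k+3$ are $1/4$, $4/27$ and $27/256$.

Theorem \ref{main} also covers a model in which feedback is immediate but shocks are permanent.

\begin{corollary}[permanent shocks]\label{cor3}
Let $k=2$, and replace Assumption \ref{A1} by $E(u_t-u_{t-1}\mid x_1,\ldots,x_t)=0$ for $t=2,\ldots,T$. Under Assumptions \ref{A2} and \ref{A3}, the minimax rate is $n^{-(1-\kappa)/(2-\kappa)}$ with $\kappa=(1-\alpha_p)^{T-1}$.
\end{corollary}

\begin{remark}
The solution of (\ref{rec}) is
\[
\kappa_m=\sum_J(-\alpha_p)^{|J|},
\]
where $J$ ranges over the subsets of $\{1,\ldots,m\}$ whose elements are at least $\ell$ apart. To see this, split the sum according to whether $m\in J$. Hence $\kappa_m$ is the independence polynomial, evaluated at $-\alpha_p$, of the graph that joins two windows when the later one can be foreseen from the earlier one.
\end{remark}

\begin{remark}
Under strict exogeneity $\kappa_m=1-m\alpha_p$. At $T=k$ the minimax rate is therefore $n^{-\alpha_p/(1+\alpha_p)}$. For $\alpha_p=1/2$ this is the $n^{-1/3}$ rate of Graham and Powell (2012). It is faster than the rates obtained by Pesaran and Yang (2023), which approach $n^{-\alpha_p/(1+2\alpha_p)}$. Our lower bounds concern unrestricted heterogeneity. Smoothness of $E(\beta_i\mid\bX_i)$ can permit faster irregular rates, as it does in Chen, Jin and Ren (2026).
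\end{remark}

\subsection{Inference}

Let $\hat\sigma_n^2$ be the sample variance of $\tilde\beta_1,\ldots,\tilde\beta_n$, and put
\[
V(a)=1+\int_a^1z^{-\kappa_m-1}\,dz.
\]
Call $\bh=(h_1,\ldots,h_T)'$ \emph{admissible} if $E\|\bh\|^2<\infty$ and each $h_t$ is $\F_t$-measurable. We require that
\begin{equation}\label{nd}
E(\bh'\bu)^2\geq c\,E\|\bh\|^2\quad\text{for every admissible }\bh.
\end{equation}
This holds if the eigenvalues of $E(\bu\bu'\mid\bX)$ are at least $c$. It also holds if each $u_t$ has mean zero and variance at least $c$ given $(\F_t,u_1,\ldots,u_{t-1})$.

\begin{theorem}[asymptotic distribution]\label{clt}
Let Assumptions \ref{A1}--\ref{A3} hold with $L\geq k$. In the irregular and boundary cases, assume (\ref{nd}) and choose $a=a_n$ with $na_n^{2-\kappa_m}\to0$ and $na_n^{1-\kappa_m}\to\infty$. In the regular case, assume $Var(\tilde\beta_i)>0$. Then
\[
\sqrt n\,(\hat\beta_{STMG}-\beta_0)/\hat\sigma_n\to_dN(0,1).
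\]
In the first two cases $\hat\sigma_n^2$ is of exact order $V(a_n)$ in probability.
\end{theorem}

The proof is in sub-section \ref{pf2}. The usual confidence interval has length of order $\rho_n$ in the boundary and regular cases. In the irregular case, $a_n$ can be chosen so that its length exceeds $\rho_n$ by an arbitrarily slowly diverging factor.

\subsection{An unknown tail index}

Under (S), $\alpha_p$ is usually unknown, but it need not be estimated. Consider all rules (\ref{rule}) computed from a trial value $\alpha\in\{1/n,\ldots,(n-1)/n\}$ of $\alpha_p$, a number of windows $m'\leq m$, and a threshold $a\in[(\log n)/n,1]$ that is a power of two. Keep those whose exponents $\gamma_j$ all lie in $(0,1]$. On one half of the units, compute for each rule the trimmed fraction $\hat\pi$ and the sample mean $\hat v$ of $\one\{\tau_i<\infty\}/d_{i\tau_i}$. Select the rule that minimizes $\hat\pi^2+\hat v/n$, and use it to compute (\ref{stmg}) on the other half.

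\begin{proposition}[adaptation]\label{adapt}
Under (S) with $L\geq k$, this estimator has root mean squared error $O(\rho_n)$ uniformly over $\cP_L$.
\end{proposition}

The proof is in sub-section \ref{pfp}.

\section{Panels with time effects}\label{te}

Suppose that unknown time effects $\bs\phi=(\phi_1,\ldots,\phi_T)'$ are added to (\ref{mod}), and that $L>k$. We apply the projection of Chamberlain (1992) to blocks of $k+1$ periods. For $j=1,\ldots,m-1$, let $\bs P_{ij}$ be the $T\times T$ projection that replaces entries $j,\ldots,j+k$ of a vector by their residuals on $\bw_{ij},\ldots,\bw_{i,j+k}$, and the other entries by zero. Put
\[
\bs P_i=\sum_{j=1}^{m-1}\bs P_{ij},\qquad
\hat{\bs\phi}=\Big(\frac1n\sum_{i=1}^n\bs P_i\Big)^{+}\frac1n\sum_{i=1}^n\bs P_i\by_i,
\]
where $+$ denotes the Moore--Penrose inverse.

\begin{proposition}[time effects]\label{time}
Let Assumptions \ref{A1}--\ref{A3} hold with $L>k$. The estimator of Theorem \ref{main}, computed from $\by_i-\hat{\bs\phi}$, has error $O_p(\rho_n)$.
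\end{proposition}

The proof is in sub-section \ref{pfp}. The rate cannot be improved, because our lower bounds hold in probability and apply with $\bs\phi=\bs0$.

\section{Conclusions}\label{con}

Under correlated heterogeneity, identification of an average effect depends on the delay in feedback, and no finite number of periods compensates for a delay shorter than $k$. Once the effect is identified, the delay, the length of the panel and the tail index determine the best rate through the single recursion (\ref{rec}). A stopping rule applied to rolling determinants attains this rate without any model of the feedback process. We have not treated time effects when $L=k$, tail indices $\alpha_p\geq1$, or unbounded regressors, and we have not studied the small sample performance of the estimator.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ackerberg, D. A. (2023). Timing assumptions and efficiency: Empirical evidence in a production function context. \emph{Journal of Industrial Economics} 71.

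Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79, 987--1020.

Bonhomme, S. (2026). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.

Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226, 4--20.

Chen, Y., H. Jin and Y. Ren (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.

Deshpande, Y., L. Mackey, V. Syrgkanis and M. Taddy (2018). Accurate inference for adaptive linear models. \emph{Proceedings of the 35th International Conference on Machine Learning}.

Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80, 2105--2152.

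Lai, T. L. and D. Siegmund (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Annals of Statistics} 11, 478--485.

Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Levin, S. A. and R. M. May (1976). A note on difference-delay equations. \emph{Theoretical Population Biology} 9, 178--187.

Mikusheva, A., M. S{\o}lvsten and B. Jing (2026). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860.

Perchet, V., P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. \emph{Annals of Statistics} 44, 660--681.

Pesaran, M. H. and R. Smith (1995). Estimating long-run relationships from dynamic heterogeneous panels. \emph{Journal of Econometrics} 68, 79--113.

Pesaran, M. H. and L. Yang (2023). Estimation of average effects in short $T$ heterogeneous panels. arXiv:2310.11680.

Sasaki, Y. and T. Ura (2021). Slow movers in panel data. arXiv:2110.12041.

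Scott, A. D. and A. D. Sokal (2005). The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{Journal of Statistical Physics} 118, 1151--1261.

Shearer, J. B. (1985). On a problem of Spencer. \emph{Combinatorica} 5, 241--245.

Tang, X. and P. Yu (2026). Estimation of random-coefficient dynamic panel data models with a fixed $T$. arXiv:2608.23988.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.
\par}

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\bigskip
\begin{center}{\large Mathematical Appendix}\end{center}

\section{Lemmas}

Lemmas \ref{seq}--\ref{weights} give the upper bounds, and Lemmas \ref{feed} and \ref{dir} the lower bounds.

\begin{lemma}\label{seq}
For $\ell\geq1$ and $j=1,\ldots,m$,
\begin{equation}\label{id}
\alpha_p\sum_{s>r(j)}\gamma_s=1-\gamma_j,\qquad
\alpha_p\sum_{s\leq r(j)}\gamma_s=\gamma_j-\kappa_m,\qquad
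\alpha_p\sum_{s\leq m}\gamma_s=1-\kappa_m.
\end{equation}
The three cases of Section \ref{est} are exhaustive. In each of them, with $m^*$ in place of $m$ in the regular case, $0<\gamma_1\leq\cdots\leq\gamma_m=1$.
\end{lemma}

\begin{proof}
Since $\gamma_s=\kappa_{m-s-\ell+1}$, equation (\ref{rec}) reads $\kappa_{m-s+1}=\kappa_{m-s}-\alpha_p\gamma_s$. Summing gives $\kappa_{m-r}=1-\alpha_p\sum_{s>r}\gamma_s$ for $0\leq r\leq m$. Taking $r=r(j)$ and $r=0$ proves (\ref{id}).

Let $j^*\leq\infty$ be the first index with $\kappa_{j^*}\leq0$. The sequence $\kappa_0,\kappa_1,\ldots$ decreases up to $j^*$. If $\ell=1$, then $\kappa_j=(1-\alpha_p)^j$ and $j^*=\infty$. If $\ell\geq2$ and $\kappa_{j^*}=0$, then $\kappa_{j^*+1}=-\alpha_p\kappa_{j^*+1-\ell}<0$. Hence the cases are exhaustive.

It remains to check that $m-r(j)<j^*$. In the first two cases this follows from $m\leq j^*$. In the regular case $\ell\geq2$ and $2\leq m^*\leq j^*+1$, so $m^*-r(j)\leq m^*-2<j^*$.
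\end{proof}

\begin{lemma}\label{stop}
Construct rule (\ref{rule}) with a number $\alpha\in(0,1)$ in place of $\alpha_p$, and suppose that all $\gamma_j\in(0,1]$. Assume that $d_1,\ldots,d_m>0$ almost surely, and that for $r\leq m$ and $z_1,\ldots,z_r\in(0,1]$,
\begin{equation}\label{joint}
\Pr(d_1\leq z_1,\ldots,d_r\leq z_r)\leq C_0\prod_{s\leq r}z_s^{\alpha}.
\end{equation}
Then, with $C$ depending only on $C_0$ and $m$,
\[
\Pr(\tau=\infty)\leq Ca^{1-\kappa_m},\qquad E\big(\one\{\tau<\infty\}/d_\tau\big)\leq CV(a).
\]
Moreover, $d_\tau\geq a$ when $\tau<\infty$.
\end{lemma}

\begin{proof}
Every rejected window $s$ satisfies
\begin{equation}\label{rej}
\zeta_s<\max(a,\zeta_{s+1},\ldots,\zeta_{r(s)}).
\end{equation}
If $\tau=\infty$, backward induction in (\ref{rej}) gives $\zeta_s<a$, that is $d_s<a^{\gamma_s}$, for all $s$. The first bound follows from (\ref{joint}) and (\ref{id}).

If $\tau=j$, then $\zeta_j\geq a$, so $d_j\geq a^{\gamma_j}\geq a$. Also $\zeta_s\leq\zeta_j$ for $j\leq s\leq r(j)$. Since $r(\cdot)$ is non-decreasing, backward induction in (\ref{rej}) extends this inequality to all $s<j$. Therefore $\zeta_j=Z_j$ on $\{\tau=j\}$, where $Z_j=\max_{s\leq r(j)}\zeta_s$. By (\ref{joint}) and (\ref{id}), $\Pr(Z_j\leq z)\leq C_0z^{\gamma_j-\kappa_m}$ for $z\leq1$. Hence
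\[
E\frac{\one\{\tau=j\}}{d_j}\leq E\big[\max(Z_j,a)^{-\gamma_j}\big]
\leq1+\gamma_j\int_a^1z^{-\gamma_j-1}\Pr(Z_j\leq z)\,dz\leq(1+C_0)V(a).
\]
Summing over $j$ completes the proof.
\end{proof}

\begin{lemma}\label{weights}
Let the regressors be bounded, let Assumption \ref{A3} hold, and let $L\geq k$. Then $\tilde\beta=\bh'\by$ for an admissible $\bh$, and $\sum_th_t\bw_t$ equals $\be$ for an untrimmed unit and $\bs0$ for a trimmed unit. Let $\pi$ be the probability of trimming. In the irregular and boundary cases,
\begin{equation}\label{W}
\pi\leq Ca^{1-\kappa_m},\qquad E\|\bh\|^2\leq CV(a),\qquad\|\bh\|^2\leq C/a.
\end{equation}
In the regular case, $\pi=0$ and $E\|\bh\|^2<\infty$.
\end{lemma}

\begin{proof}
For the rules based on windows, the event $\{\tau=j\}$ and the matrix $\bW_j$ involve only regressors dated at most $r(j)+k-1\leq j+L-1$. They are thus $\F_t$-measurable for each period $t$ in window $j$. This gives the measurability of $h_t$. The value of $\sum_th_t\bw_t$ follows from $\be'\bW_j^{-1}\bW_j=\be'$. The adjugate of $\bW_j$ is bounded, so $\|\bh\|^2\leq C\one\{\tau<\infty\}/d_\tau$.

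Under (S), iterating (\ref{tail}) gives (\ref{joint}) with $\alpha=\alpha_p$. Under (C) with $k=2$, the differences $x_{j+1}-x_j$ have a bounded joint density, which gives (\ref{joint}) with $\alpha=1/2$. In both situations the result follows from Lemmas \ref{seq} and \ref{stop}, because $V(0)<\infty$ when $\kappa_m<0$.

Now assume (C) with $k\geq3$. The remaining probabilities and expectations are integrals of non-negative functions of $\bX$. We may therefore bound them as if the non-constant regressors were independent and uniform on a large interval.

For $t\geq2$, choose an orthonormal basis $\bs n_1,\ldots,\bs n_k$, depending only on earlier rows, such that $\bs n_1,\ldots,\bs n_q$ have the same span as $\bw_{t-1},\ldots,\bw_{t-q}$ for every $q<\min(k,t)$. Put $\omega_{tq}=\bs n_q'\bw_t$. We claim that
\begin{equation}\label{geo}
\begin{gathered}
\text{given the earlier rows, $(\omega_{t2},\ldots,\omega_{tk})$ is bounded}\\
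\text{and has density at most $C$.}
\end{gathered}
\end{equation}
Indeed, $\omega_{tq}=\bs n_q'(\bw_t-\bw_{t-1})$ for $q\geq2$, and the first entry of $\bw_t-\bw_{t-1}$ is zero. Since the first entry of $\bw_{t-1}$ is one, deleting the first entry of a vector orthogonal to $\bw_{t-1}$ divides its length by at most $\|\bw_{t-1}\|$. So $(\omega_{t2},\ldots,\omega_{tk})$ is an affine image of the period $t$ regressors under a matrix with singular values at least $c$. This proves (\ref{geo}).

Let $\delta_{tq}$ be the distance from $\bw_t$ to the span of the preceding $q$ rows. Then $1\leq\delta_{t0}\leq C$ and $\delta_{tq}^2=\sum_{p>q}\omega_{tp}^2$. By Gram--Schmidt orthogonalization,
\begin{equation}\label{gs}
d_j=\prod_{q=0}^{k-1}\delta_{j+q,q}^2,\qquad\nu_j=\prod_{q=0}^{k-2}\delta_{j+q,q}^2.
\end{equation}

\emph{Rule (i).} Put $t=j+k-1$. Then $d_j=\nu_j\omega_{tk}^2$. The Gram determinant of $\bw_{j+1},\ldots,\bw_{t-1}$ is at least $\nu_j/\|\bw_j\|^2$, so $\nu_{j+1}\geq c\nu_j\omega_{t,k-1}^2$. For $A,B>0$ we have $\int_{\mathbb R}\min\{(A\omega^2)^{-1},B\}\,d\omega=4(B/A)^{1/2}$. Using (\ref{geo}), and integrating first over $\omega_{tk}$, we obtain
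\begin{align*}
E\big[\min(d_j^{-1},a^{-\gamma_j}\nu_{j+1}^{\gamma_j-1})\mid\bw_1,\ldots,\bw_{t-1}\big]
&\leq Ca^{-\gamma_j/2}\nu_j^{\gamma_j/2-1}\int_{-C}^C|\omega|^{\gamma_j-1}\,d\omega\\
&\leq Ca^{-\gamma_{j-1}}\nu_j^{\gamma_{j-1}-1},
\end{align*}
where $\gamma_0=2^{-m}=\kappa_m$. Define $U_j=\one\{\tau>j\}a^{-\gamma_j}\nu_{j+1}^{\gamma_j-1}$ for $j=0,\ldots,m$. By (\ref{rule2}),
\[
\one\{\tau=j\}/d_j+U_j=\one\{\tau>j-1\}\min(d_j^{-1},a^{-\gamma_j}\nu_{j+1}^{\gamma_j-1}).
\]
The indicator on the right depends only on rows before $t$, so the expectation of this expression is at most $CE(U_{j-1})$.

Each factor of $\nu_1$ in (\ref{gs}) with $q\geq1$ is at least $\omega_{1+q,k-1}^2+\omega_{1+q,k}^2$. By (\ref{geo}), its conditional moment of order $\kappa_m-1>-1$ is bounded. Hence $E(U_0)\leq Ca^{-\kappa_m}$. By induction, the same bound holds for every $E(U_j)$ and every $E(\one\{\tau=j\}/d_j)$. Since $U_m=\one\{\tau=\infty\}/a$ and $a^{-\kappa_m}\leq CV(a)$, the first two bounds in (\ref{W}) follow. Finally, $d_j\leq C\nu_{j+1}$, so an accepted window satisfies $d_j\geq a^{\gamma_j}(d_j/C)^{1-\gamma_j}$. Thus $d_j\geq ca$, which gives the third bound.

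\emph{Rule (ii).} Here $\F_1=\sigma(\bX)$, and $\bh$ is the vector of least squares weights multiplied by $\one\{z\geq a\}$. So $\|\bh\|^2=\one\{z\geq a\}/z$. Given the controls, $z$ is the squared length of a projection of $(x_1,\ldots,x_T)$ on a plane. Therefore $\Pr(z\leq s)\leq Cs$, and integration gives (\ref{W}) with $\kappa_m=0$.

\emph{Rule (iii).} This is (\ref{rule}) with $\alpha=2/5$, $\ell=2$, $m=3$ and $a=0$, for which $(\kappa_1,\kappa_2,\kappa_3)=(3/5,1/5,-1/25)$. By Lemma \ref{stop} and Markov's inequality, it suffices to show that $E\prod_{j\leq r}d_j^{-2/5}<\infty$ for $r\leq3$. Each $\delta_{tq}$ occurs in at most one of the determinants $d_j$ in (\ref{gs}), and $\delta_{tq}\geq|\omega_{t,q+1}|$. Hence the product is at most $C\prod_{t=2}^T\prod_{q=2}^k|\omega_{tq}|^{-4/5}$. Its expectation is finite by (\ref{geo}) and iterated conditioning.
\end{proof}

For a bounded function $\bb$ of $\bX$ with values in $\mathbb R^k$, define
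\[
\bb_t=E(\bb\mid\F_t^+),\qquad\mu(\bb)=E(\be'\bb),\qquad S(\bb)=\sum_{t=1}^TE(\bw_t'\bb_t)^2.
\]
The next lemma shifts the coefficients in the direction $\bb$. Feedback conceals the part of the shift that cannot be foreseen at date $t$, so that only $\bw_t'\bb_t$ shows in the data.

\begin{lemma}\label{feed}
Let $\|\bb\|\leq B$ and $0<\eta\leq c/B$, with $c$ small enough. There are $P_0,P_1\in\cP_L^*$ whose average effects differ by $\eta\mu(\bb)$, and whose distributions of $(\by,\bX)$ have $\chi^2$-divergence at most $C\eta^2S(\bb)$. Consequently,
\begin{equation}\label{lb}
R_n(\cP_L^*)\geq c\,|\mu(\bb)|\min\{B^{-1},(nS(\bb))^{-1/2}\}.
\end{equation}
\end{lemma}

\begin{proof}
Under $P_0$, let $\bX\sim Q$, let $\bt$ be uniform on $\Theta$, and let $u_1,\ldots,u_T$ have density $f$, all independently. The score $\varrho=-f'/f$ is bounded and has mean zero. Let $\psi$ be a continuously differentiable density on $\mathbb R^k$ supported in $\Theta$, and let $|\Theta|$ be the volume of $\Theta$. With $\bb_0=\bs0$, put
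\[
\bs\Lambda_t=-|\Theta|\Big[\nabla\psi(\bt)+\psi(\bt)\sum_{s<t}\varrho(u_s)\bw_s\Big],\qquad
D_t=1+\eta\sum_{s\leq t}(\bb_s-\bb_{s-1})'\bs\Lambda_s.
\]
The vectors $\bs\Lambda_t$ are bounded, so $0\leq D_T\leq2$ if $c$ is small. Define $P_1$ by $dP_1=D_T\,dP_0$, and write $E_0$ for expectation under $P_0$.

\emph{$P_1$ belongs to $\cP_L^*$.} Since $\int\nabla\psi=\bs0$, we have $E_0(\bs\Lambda_t\mid\bX)=\bs0$ and $E_0(D_T\mid\bX)=1$. Thus $P_1$ is a probability distribution with $\bX\sim Q$. It satisfies Assumption \ref{A2} because $D_T\leq2$.

For $s\geq2$, $\bs\Lambda_s$ is determined by $(\bt,\bu,\F_{s-1}^+)$, and $\bb_s-\bb_{s-1}$ has mean zero under $P_0$ given this information. Hence $E_0(D_T\mid\bt,\bu,\F_t^+)=D_t$, which does not involve $u_t,\ldots,u_T$. So under $P_1$ the error $u_t$ still has density $f$ and is independent of $(\bt,\F_t^+,u_1,\ldots,u_{t-1})$.

\emph{The average effects.} Integration by parts gives $E_0(\beta\bs\Lambda_t\mid\bX)=-\int(\be'\bt)\nabla\psi(\bt)\,d\bt=\be$. As $\bb_T=\bb$, it follows that $E_0(\beta D_T)-E_0(\beta)=\eta\mu(\bb)$.

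\emph{The observed data.} Let $F(\bt)=\prod_tf(y_t-\bw_t'\bt)$, so that $\nabla F=F\sum_t\varrho(u_t)\bw_t$ with $u_t=y_t-\bw_t'\bt$. Given $\bX$, the density of $(\bt,\by)$ under $P_0$ is $F/|\Theta|$ on $\Theta\times\mathbb R^T$. Interchanging the sums in $D_T$ gives
\begin{align*}
(D_T-1)\frac F{|\Theta|}
&=-\eta F\Big[\bb'\nabla\psi+\psi\sum_{t=1}^T\varrho(u_t)\bw_t'(\bb-\bb_t)\Big]\\
&=-\eta\,\bb'\nabla(\psi F)+\eta\,\psi F\sum_{t=1}^T\varrho(u_t)\bw_t'\bb_t.
\end{align*}
For fixed $(\by,\bX)$, the first term integrates to zero over $\bt$. The likelihood ratio of $(\by,\bX)$ is therefore
\[
1+\eta\,E_0\Big[|\Theta|\psi(\bt)\sum_t\varrho(u_t)\bw_t'\bb_t\ \Big|\ \by,\bX\Big].
\]
Jensen's inequality bounds the $\chi^2$-divergence by $C\eta^2S(\bb)$.

Finally, take $\eta=c\min\{B^{-1},(nS(\bb))^{-1/2}\}$, with $c$ so small that this divergence is at most $1/(5n)$. For $n$ units the divergence is at most $\exp(1/5)-1<1/4$, so the total variation distance is at most $1/4$. Under one of the two distributions, any estimator then errs by at least $\eta|\mu(\bb)|/2$ with probability at least $3/8$. This proves (\ref{lb}).
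\end{proof}

\begin{lemma}\label{dir}
Let the regressors be bounded and let Assumption \ref{A3} hold. In each of the following situations there is a $\bb$ with $\|\bb\|\leq C$ and the stated properties.
\begin{enumerate}
\item[(a)] If $L=k-1$: $\mu(\bb)\geq c$ and $S(\bb)=0$.
\item[(b)] In the irregular case, for each $a\in(0,1]$: $\mu(\bb)\geq ca^{1-\kappa_m}$ and $S(\bb)\leq Ca^{2-\kappa_m}$.
\item[(c)] In the boundary case, for each integer $N\geq1$: $\mu(\bb)\geq cN2^{-N}$ and $S(\bb)\leq CN4^{-N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (S) first. For $j=1,\ldots,m+1$, let $\bv_j$ be the vector that has last entry one and is orthogonal to $\bw_j,\ldots,\bw_{j+k-2}$. Its other entries are $-\bG_j^{-1}(x_j,\ldots,x_{j+k-2})'$, so it is bounded and $\cH_{j-1}$-measurable. For $j\leq m$, put $\xi_j=\bw_{j+k-1}'\bv_j$. Let $\bs s_j$ be the last column of $\bG_{j+1}^{-1}$ with a zero appended, which is bounded and $\cH_0$-measurable. Then
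\begin{equation}\label{v}
d_j=(\det\bG_j)^2\xi_j^2,\qquad\bv_{j+1}=\bv_j-\xi_j\bs s_j.
\end{equation}
The first identity is the partitioned determinant formula, and it implies $c\xi_j^2\leq d_j\leq C\xi_j^2$. The second holds because its right-hand side has last entry one and is orthogonal to $\bw_{j+1},\ldots,\bw_{j+k-1}$.

(a) Let $\bar\xi_j$ and $\sigma_j^2$ be the mean and variance of $\xi_j$ given $\cH_{j-1}$. By (\ref{tail}), for a small fixed $z$, the events $\{|\xi_j|\leq z\}$ and $\{|\xi_j|>2z\}$ both have conditional probability at least $c$. Hence $\sigma_j^2\geq c$, and
\[
\lambda_j=1-\bar\xi_j(\xi_j-\bar\xi_j)/\sigma_j^2
\]
is bounded. It satisfies $E(\lambda_j\mid\cH_{j-1})=1$ and $E(\lambda_j\xi_j\mid\cH_{j-1})=0$. By (\ref{v}), $E(\lambda_j\bv_{j+1}\mid\cH_{j-1})=\bv_j$.

Take $\bb=\lambda_1\cdots\lambda_m\bv_{m+1}$. Then $E(\bb\mid\cH_j)=\lambda_1\cdots\lambda_j\bv_{j+1}$, and $\mu(\bb)=1$. When $L=k-1$ we have $\F_t^+=\cH_{\min(t-1,m)}$. So $\bb_t$ is a multiple of $\bv_{\min(t,m+1)}$, which is orthogonal to $\bw_t$. Thus $S(\bb)=0$.

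(b) The following estimates hold in both the irregular and the boundary case. Define
\[
A_r(a)=\{d_j\leq a^{\gamma_j}\text{ for all }j\leq r\},\qquad\bb^a=\one\{A_m(a)\}\,\bv_{m+1}.
\]
By (\ref{tail}) and (\ref{id}), $\mu(\bb^a)=\Pr(A_m(a))\geq ca^{1-\kappa_m}$. For $t>m$ we have $\bw_t'\bv_{m+1}=0$, and so $\bw_t'\bb_t^a=0$.

For $t\leq m$ we have $\F_t^+=\cH_{r(t)}$. Since $\bw_t'\bv_t=0$, equation (\ref{v}) gives $|\bw_t'\bv_{m+1}|\leq C\sum_{j=t}^m|\xi_j|$. On $A_m(a)$ this is at most $Ca^{\gamma_t/2}$, because $\gamma_j$ is non-decreasing. Using (\ref{tail}) and (\ref{id}) again,
\[
\Pr(A_m(a)\mid\cH_{r(t)})\leq Ca^{1-\gamma_t}\one\{A_{r(t)}(a)\}.
\]
It follows that
\begin{equation}\label{key}
|\bw_t'\bb_t^a|\leq Ca^{1-\gamma_t/2}\one\{A_{r(t)}(a)\},\qquad
\Pr(A_{r(t)}(a))\leq Ca^{\gamma_t-\kappa_m}.
\end{equation}
Hence $S(\bb^a)\leq Ca^{2-\kappa_m}$.

(c) Take $\bb=2^{-N}\sum_{q=1}^N2^q\,\bb^{2^{-q}}$, which is bounded uniformly in $N$. As $\kappa_m=0$, we have $\mu(\bb)\geq cN2^{-N}$. The events $A_r(2^{-q})$ decrease in $q$, so (\ref{key}) gives, for $t\leq m$,
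\[
E(\bw_t'\bb_t)^2\leq C4^{-N}\sum_{p,q\leq N}2^{\gamma_t(p+q)/2-\gamma_t\max(p,q)}
=C4^{-N}\sum_{p,q\leq N}2^{-\gamma_t|p-q|/2}\leq CN4^{-N}.
\]

Now assume (C). We construct a distribution $Q_0$ that satisfies (S) with $\alpha_p=1/2$. If $k\geq3$, choose $k-1$ affinely independent points close to the origin of $\mathbb R^{k-2}$ and assign them to the periods cyclically. Draw the controls independently and uniformly from tiny cubes around these points, so that $\|\bG_j^{-1}\|\leq C$. Independently, draw $x_1,\ldots,x_{k-1},\xi_1,\ldots,\xi_m$ uniformly from $[-\varepsilon,\varepsilon]^T$. The equations $\xi_j=\bw_{j+k-1}'\bv_j$ then determine $x_k,\ldots,x_T$ through a bounded linear map with unit Jacobian.

By (\ref{v}), $Q_0$ satisfies (S) with $\alpha_p=1/2$. It has a bounded density, and its support is close to the origin when $\varepsilon$ is small. Hence $\chi=c_0\,dQ_0/dQ\leq1$ for some $c_0>0$. Given $\bb$ constructed under $Q_0$, use $\chi\bb$ under $Q$. Its value of $\mu$ is $c_0$ times that of $\bb$ under $Q_0$. By Bayes' formula,
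\[
E_Q(\chi\bb\mid\F_t^+)=E_Q(\chi\mid\F_t^+)\,E_{Q_0}(\bb\mid\F_t^+).
\]
Since $E_Q(\chi\mid\F_t^+)^2\leq E_Q(\chi\mid\F_t^+)$, its value of $S$ is at most $c_0$ times that of $\bb$ under $Q_0$.
\end{proof}

\section{Proofs of theorems, corollaries and propositions}

\subsection{Proof of Theorem \ref{main}}\label{pf1}

For $L=k-1$, part (a) follows from Lemmas \ref{feed} and \ref{dir}(a). It follows for smaller $L$ because $\cP_{k-1}^*\subset\cP_L^*$.

Let $L\geq k$. By Lemma \ref{weights},
\begin{equation}\label{dec}
\tilde\beta=\beta\,\one\{\text{not trimmed}\}+\bh'\bu,
\end{equation}
and $E(\bh'\bu)=0$ by Assumption \ref{A1}. Trimming and $\bh$ depend only on $\bX$, so Assumption \ref{A2} gives $|E\tilde\beta-\beta_0|\leq C\pi$ and $E\tilde\beta^2\leq C(1+E\|\bh\|^2)$. Thus, uniformly over $\cP_L$,
\begin{equation}\label{mse}
E(\hat\beta_{STMG}-\beta_0)^2\leq C\big[\pi^2+n^{-1}(1+E\|\bh\|^2)\big].
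\end{equation}
In the regular case the bias is zero and this bound is $O(n^{-1})$. In the other cases it is at most $C[a^{2-2\kappa_m}+V(a)/n]$. Here $V(a)\leq Ca^{-\kappa_m}$ if $\kappa_m>0$, and $V(a)=1+\log(1/a)$ if $\kappa_m=0$. The choice $a=n^{-1/(2-\kappa_m)}$ gives $R_n(\cP_L)\leq C\rho_n$. As the estimator is consistent, $\beta_0$ is identified.

For the lower bounds we use (\ref{lb}). In the irregular case, Lemma \ref{dir}(b) with $a=n^{-1/(2-\kappa_m)}$ gives $nS(\bb)\leq C$ and $\mu(\bb)\geq c\rho_n$. In the boundary case, Lemma \ref{dir}(c) with $N=\lfloor\frac12\log_2n\rfloor$ gives $nS(\bb)\leq CN$ and $\mu(\bb)\geq cNn^{-1/2}$. In the regular case, $\bb=\be$ gives $S(\bb)\leq C$ and $\mu(\bb)=1$. In each case $R_n(\cP_L^*)\geq c\rho_n$. The inclusion $\cP_L^*\subset\cP_L$ completes the proof. \qed

\subsection{Proof of Corollaries \ref{cor1}--\ref{cor3}}\label{pfc}

Let $\alpha_p=1/2$. If $\ell=1$, then $\kappa_m=2^{-m}$. If $\ell\geq2$, then $\kappa_1=1/2$, $\kappa_2=0$ and $\kappa_3<0$. This proves Corollary \ref{cor1}.

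Corollary \ref{cor2} is immediate for $\ell=1$, so let $\ell\geq2$. By the proof of Lemma \ref{seq}, the regular case never occurs if and only if all $\kappa_j$ are positive. While the earlier terms are positive, the ratios $q_j=\kappa_j/\kappa_{j-1}$ satisfy
\[
q_j=1-\frac{\alpha_p}{q_{j-1}\cdots q_{j-\ell+1}}\quad(j\geq1),\qquad q_j=1\quad(j\leq0).
\]
If $\alpha_p\leq(\ell-1)^{\ell-1}/\ell^\ell$, induction gives $q_j\geq1-1/\ell$ for all $j$, so all $\kappa_j$ are positive. Conversely, suppose that they are all positive. Then $q_j$ is non-increasing, again by induction, and has a limit $q\in[0,1]$. This limit satisfies $\alpha_p=q^{\ell-1}(1-q)\leq(\ell-1)^{\ell-1}/\ell^\ell$.

The model of Corollary \ref{cor3} contains $\cP_2$, which gives the lower bound. For the estimator designed for $L=k=2$,
\[
\bh'\bu=\sum_{j=1}^{T-1}\one\{\tau=j\}\frac{u_{j+1}-u_j}{x_{j+1}-x_j},
\]
where $\{\tau=j\}$ depends only on $x_1,\ldots,x_{j+1}$. Hence $E(\bh'\bu)=0$ in the larger model too, and (\ref{mse}) still holds. \qed

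\subsection{Proof of Theorem \ref{clt}}\label{pf2}

In the regular case the $\tilde\beta_i$ do not depend on $n$, and have mean $\beta_0$ and finite positive variance. The classical central limit theorem and the law of large numbers apply.

In the other cases $a=a_n\to0$, so $V(a)\to\infty$. We first bound $E\|\bh\|^2$ from below. Since $h_t$ is $\F_t^+$-measurable, every $\bb$ with $\|\bb\|\leq C$ satisfies
\[
\mu(\bb)=E\Big[\Big(\be-\sum_th_t\bw_t\Big)'\bb\Big]+\sum_tE(h_t\bw_t'\bb_t)
\leq C\pi+\big(E\|\bh\|^2\,S(\bb)\big)^{1/2}.
\]
In the irregular case, apply Lemma \ref{dir}(b) at $Ka$ for a large constant $K$. In the boundary case, apply Lemma \ref{dir}(c) with $N=\lfloor\log_2(1/a)\rfloor$. By (\ref{W}), both choices give $\mu(\bb)\geq2C\pi$ for large $n$. Hence $E\|\bh\|^2\geq\mu(\bb)^2/(4S(\bb))\geq cV(a)$.

The first term in (\ref{dec}) has bounded variance. So (\ref{nd}) and (\ref{W}) imply that $\sigma_n^2=Var(\tilde\beta)\asymp V(a)$. Also $E\tilde\beta^4\leq C(1+E\|\bh\|^4)\leq CV(a)/a$. As $V(a)\geq ca^{-\kappa_m}$,
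\[
\frac{E(\tilde\beta-E\tilde\beta)^4}{n\sigma_n^4}\leq\frac C{na^{1-\kappa_m}}\to0,\qquad
\frac{n(E\tilde\beta-\beta_0)^2}{\sigma_n^2}\leq Cna^{2-\kappa_m}\to0.
\]
The first limit is Lyapunov's condition, and by Chebyshev's inequality it also gives $\hat\sigma_n^2/\sigma_n^2\to_p1$. The second shows that the bias is negligible. \qed

\subsection{Proof of Propositions \ref{adapt} and \ref{time}}\label{pfp}

\emph{Proposition \ref{adapt}.} For large $n$ there are at most $n^2$ candidate rules. Let $\pi$ and $v$ be the expectations of $\hat\pi$ and $\hat v$ for a given rule. Bernstein's inequality shows that a half-sample mean $\bar Y$ of variables in $[0,B]$ satisfies
\[
|\bar Y-EY|\leq EY/2+CB(\log n)/n
\]
with probability at least $1-n^{-4}$. Apply this to $\hat\pi$ with $B=1$, and to $\hat v$ with $B=1/a\leq n/\log n$. With probability at least $1-2n^{-2}$, the quantities $\hat\pi^2+(1+\hat v)/n$ and $\pi^2+(1+v)/n$ are then within a constant factor of each other for all rules.

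Given the first half of the sample, (\ref{mse}) bounds the mean squared error by $C[\pi^2+(1+v)/n]$, evaluated at the selected rule. This never exceeds a constant. The unconditional mean squared error is therefore at most $C\min[\pi^2+(1+v)/n]$, where the minimum is over the candidates.

Take the largest trial value $\alpha\leq\alpha_p$. Condition (\ref{joint}) holds for $\alpha$ with the same constant as for $\alpha_p$. Each $\kappa_j$ is a polynomial in $\alpha$, and so changes by $O(1/n)$. Since $a\geq1/n$, the bounds of Lemma \ref{stop} change by bounded factors. In the irregular and boundary cases, take $m'=m$ and $a$ within a factor of two of $n^{-1/(2-\kappa_m)}$. In the regular case, take $m'=m^*$ and $a$ within a factor of two of $n^{-1/2}$. For large $n$ this rule is a candidate, and it satisfies $\pi^2+(1+v)/n\leq C\rho_n^2$. \qed

\medskip
\emph{Proposition \ref{time}.} As $L\geq k+1$, the matrix $\bs P_{ij}$ is $\F_j$-measurable. It acts only on periods from $j$ onwards, so $E(\bs P_i\bu_i)=\bs0$. Also $\bs P_i\bX_i=\bs0$.

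Let $\mathcal N$ be the null space of $E(\bs P_i)$. Because the $\bs P_{ij}$ are positive semi-definite, each of them vanishes on $\mathcal N$ almost surely. On $\mathcal N^\perp$, the matrix $n^{-1}\sum_i\bs P_i$ converges to a positive definite limit. Hence $\hat{\bs\phi}-\bs\phi$ is the sum of an element of $\mathcal N$ and a term that is $O_p(n^{-1/2})$.

We claim that $\bh'\bs\varphi=0$ almost surely for each $\bs\varphi\in\mathcal N$. On periods $j,\ldots,j+k$, the vector $\bs\varphi$ is fitted exactly by the regressors. The coefficients of this fit are determined by window $j$, and so are $\cH_j$-measurable. The variance of $x_{j+k}$ given $\cH_j$ is positive, by absolute continuity under (C) and by the proof of Lemma \ref{dir}(a) under (S). An exact fit in period $j+k$ therefore forces the coefficient on $x$ to be zero. Every window lies in such a block, and for rule (ii) the block is the whole panel. This proves the claim.

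Using $\hat{\bs\phi}$ in place of $\bs\phi$ thus changes the estimator by at most
\[
\Big(n^{-1}\sum_{i=1}^n\|\bh_i\|\Big)O_p(n^{-1/2})=O_p\big((E\|\bh\|^2/n)^{1/2}\big)=O_p(\rho_n).
\]
Theorem \ref{main} applies to the estimator that uses $\bs\phi$, and the result follows. \qed

\end{document}
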